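\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\iout}{\widetilde{\mathbf{i}}}
\newcommand{\iopt}{\mathbf{i}^*}
\DeclareMathOperator{\arcosh}{arcosh}

\title{Sharp Bounds for the Maximization of Tensors\\ in the Tensor Train Format}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beam search is a simple way to look for the largest entry of a tensor in the
tensor train (TT) format. For $d$ modes of size $N$, Chertkov, Ryzhakov, Novikov
and Oseledets bounded its loss in the squared maximum by $N^{d-1}$, and a beam of
width $K$ improves their bound by a factor of at most $K$. We give a pruning rule
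for which a wider beam divides the exponent. For TT-ranks at most $R$ and
$K\ge 3R$, its loss is at most $(3R)^{d/b}$ with
$b=1+\lfloor\log_N(K/3R)\rfloor$, and its cost is larger only by a factor
$O(\log R)$. We then determine the least width $K^*$ with which any deterministic
beam rule can guarantee the loss $N^{d/q}$, $q>1$. For fixed $N$, we show that
$\ln K^*\sim q\ln(R/q)$ as $R/q\to\infty$ and
$\ln K^*\sim\frac{R-1}{2}\ln(q/R)$ as $q/R\to\infty$, while $\ln K^*=\Theta(R)$
in between. Under the Exponential Time Hypothesis, the same quantities give the
logarithm of the best running time of any algorithm, up to a constant factor.
\end{abstract}

\noindent\textbf{The tensor train (TT) format}~\cite{tt} stores an array $\Y$ with
$N^d$ entries using $O(dNR^2)$ numbers, where $R$ bounds the TT-ranks. Sums and
norms of such arrays are cheap to compute, but the entry of largest modulus is
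hard to locate. Chertkov, Ryzhakov, Novikov and Oseledets~\cite{crno} proposed a
beam search for this problem, which keeps $K$ candidates and costs $O(dKNR^2)$.
Let $\PP=\Y\odot\Y$ be the entrywise square, let $\iopt$ maximize it, and let
$\iout$ be the multi-index returned. Their main theorem, for $K=1$ and equal mode
sizes, is
\begin{equation}\label{eq:old}
\PP[\iout]\ge N^{-(d-1)}\,\PP[\iopt].
\end{equation}
Their estimate for a general $K$ is better by a factor of at most $K$, so its rate
of decay in $d$ is the same. In this work, we find what it takes to divide this
rate by a given number $q>1$, that is, to guarantee
\begin{equation}\label{eq:goal}
\PP[\iout]\ge N^{-d/q}\,\PP[\iopt].
\end{equation}
The answer is expressed through
\begin{equation}\label{eq:phi}
\Phi=\Phi(R,q)=
\begin{cases}
q\,\ln(1+R/q), & q\le R,\\[2pt]
\frac{R-1}{2}\,\ln(1+q/R), & q>R.
\end{cases}
\end{equation}
The paper makes three contributions:
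\begin{itemize}
\item We give a deterministic beam search whose loss per mode is bounded
independently of $N$ and tends to $1$ as $K$ grows (Theorem~\ref{th:acc}). It
achieves~\eqref{eq:goal} in $dNe^{O(\Phi)}$ operations, and in
$dNe^{(1+o(1))\Phi}$ operations when $1\ll q\ll R$.
\item We prove, with no complexity assumption, that the optimal beam width
for~\eqref{eq:goal} is $e^{\Theta(\Phi)}$. It equals $e^{(1+o(1))\Phi}$ whenever
$q/R$ tends to zero or to infinity (Theorem~\ref{th:width}).
\item We prove that, under the Exponential Time Hypothesis, the exponent $\Phi$ in
the running time is optimal up to a constant factor among all algorithms, whatever
the relation between $q$ and $R$ (Theorem~\ref{th:eth}).
\end{itemize}

\section*{BACKGROUND}

Write $[N]=\{1,\dots,N\}$. A TT-tensor is given by
\[
\Y[n_1,\dots,n_d]=G_1[n_1]\,G_2[n_2]\cdots G_d[n_d],\qquad n_j\in[N_j],
\]
where the matrices $G_j[n]\in\RR^{R_{j-1}\times R_j}$ are the slices of the $j$-th
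TT-core and $R_0=R_d=1$. Throughout, $N\ge2$ and $R\ge2$ are integers with
$N_j\le N$ and $R_j\le R$. A \emph{prefix} $s=(n_1,\dots,n_j)$ has the row vector
$v(s)=G_1[n_1]\cdots G_j[n_j]$, and the empty prefix has $v=1$. We pad vectors with
zeros when we need them to lie in $\RR^R$. The cores are \emph{right-orthogonal} if
\begin{equation}\label{eq:orth}
\sum_{n}G_j[n]\,G_j[n]^T=I\qquad\text{for } j=2,\dots,d.
\end{equation}
In this case, $\|v(s)\|^2$ is the sum of $\PP$ over all completions of
$s$~\cite{crno}.

A \emph{beam rule of width $K$} is a deterministic procedure of the following kind.
It knows $d$ and the shapes of all cores, and it receives right-orthogonal cores
one at a time. It starts from the set $S_0$ consisting of the empty prefix. After
seeing the first $j$ cores, it chooses
\[
S_j\subseteq S_{j-1}\times[N_j],\qquad 1\le|S_j|\le K,
\]
and at the end it returns an element of $S_d$. We place no limit on its computing
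time. The method of~\cite{crno} is the rule that keeps the $K$ prefixes with the
largest $\|v(s)\|$.

We denote by $K^*=K^*(N,R,q)$ the least width of a beam rule that
achieves~\eqref{eq:goal} for all $d$ and all inputs with mode sizes at most $N$
and ranks at most $R$. Clearly, $K^*$ is nondecreasing in $q$.

\section*{MAIN IDEA}

Ranking by norms cannot give~\eqref{eq:goal} at any width, even for rank two. To
see this, let $j\ge1$ be the least integer with $(N-1)N^{j-1}\ge K$, and let
$d\ge j+2$. Put $\Y=1$ wherever $n_1\ne1$, put $\Y[1,\dots,1]=(N^{d-j}/2)^{1/2}$,
and put $\Y=0$ elsewhere. In the first $j$ steps, every prefix with $n_1\neq1$
outranks $(1,\dots,1)$, and at step $j$ such prefixes fill the beam. The loss in
$\PP$ is $N^{d-j}/2$.

The value of a prefix depends on the direction of its vector as well as on its
length, since every completion acts on $v(s)$ as a linear functional. We therefore
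keep a subset on which \emph{every} linear functional nearly attains its maximum
modulus. We also make this subset much smaller than $K$ when we can. The beam then
grows for many steps without discarding anything, so losses are rare.

For $k\ge1$, let $D_k$ be the number of monomials in $R$ variables whose degrees
are $k,k-2,k-4,\dots$ Thus $D_1=R$ and $R\le D_k\le\binom{R+k}{k}$. Put
\begin{equation}\label{eq:tau}
\tau_k=\cosh\Bigl(\frac1k\arcosh\sqrt{3D_k}\Bigr),
\qquad\text{so that}\quad \tau_1^2=3R.
\end{equation}
The following lemma is a constructive form of Barvinok's
theorem~\cite[Theorem~1.1]{barvinok}. We prove it in the Appendix in order to fix
the constants and the cost.

\begin{lemma}\label{lem:select}
Given $v_1,\dots,v_m\in\RR^R$, a deterministic procedure $\mathsf{select}_k$ finds
in $O(mD_k^2\log D_k)$ arithmetic operations a set $S\subseteq[m]$ with
$1\le|S|\le3D_k$ such that
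\[
\max_{i\in[m]}|\langle v_i,x\rangle|\le\tau_k\max_{s\in S}|\langle v_s,x\rangle|
\qquad\text{for all }x\in\RR^R.
\]
\end{lemma}

\subsection*{Description of the algorithm}

\noindent\textbf{Algorithm 1.} The input consists of the TT-cores, a degree
$k\ge1$ and a width $K\ge3D_k$. Start from $S_0$, and for $j=1,\dots,d$ do the
following.
\begin{enumerate}
\item Form $X_j=S_{j-1}\times[N_j]$ and the vectors $v(s,n)=v(s)G_j[n]$.
\item If $j=d$, return an element of $X_d$ with the largest $|v|$.
\item If $|X_j|\le K$, put $S_j=X_j$. Otherwise, obtain $S_j$ by applying
$\mathsf{select}_k$ to the vectors of $X_j$.
\end{enumerate}
This is a beam rule of width $K$. It does not need the condition~\eqref{eq:orth}.

\section*{COMPLEXITY OF THE ALGORITHM}

\begin{theorem}\label{th:cost}
Algorithm~1 uses $O(dKND_k^2\log D_k)$ arithmetic operations.
\end{theorem}
\begin{proof}
Each set $X_j$ has at most $KN$ elements. Their vectors are computed in
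$O(KNR^2)$ operations. Lemma~\ref{lem:select} bounds the cost of pruning, and
$R\le D_k$.
\end{proof}

On rational input the method can be run in rational arithmetic, by leaving the
Gram--Schmidt vectors in the proof of Lemma~\ref{lem:select} unnormalized. By
Cramer's rule, the bit lengths are then polynomial in $D_k$ and the input length.

\section*{ACCURACY OF THE ALGORITHM}

The next theorem replaces the estimate~\eqref{eq:old}.

\begin{theorem}\label{th:acc}
Let $b=1+\lfloor\log_N(K/(3D_k))\rfloor$. The multi-index returned by Algorithm~1
satisfies
\begin{equation}\label{eq:acc}
\PP[\iout]\ge\tau_k^{-2\lfloor(d-1)/b\rfloor}\,\PP[\iopt].
\end{equation}
\end{theorem}
\begin{proof}
Consider the optimal suffixes
\begin{equation}\label{eq:suffix}
x_j=G_{j+1}[i^*_{j+1}]\cdots G_d[i^*_d],\qquad x_d=1,
\end{equation}
and put $y_j=\max_{s\in S_j}|v(s)x_j|$, where $S_d=\{\iout\}$. Then
$y_0=|\Y[\iopt]|$ and $y_d=|\Y[\iout]|$. Since $v(s,i_j^*)x_j=v(s)x_{j-1}$, we have
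\[
\max_{s\in X_j}|v(s)x_j|\ge y_{j-1}.
\]
By Lemma~\ref{lem:select}, $y_j\ge y_{j-1}/\tau_k$ at a step that calls
$\mathsf{select}_k$. At every other step, including the last, $y_j\ge y_{j-1}$.

At the start and after each call, the beam has at most $3D_k$ elements. As
$3D_kN^{b-1}\le K$, none of the next $b-1$ steps makes a call. Hence the steps
$1,\dots,d-1$ contain at most $\lfloor(d-1)/b\rfloor$ calls.
\end{proof}

\begin{corollary}
For $k=1$ and $K\ge3R$, Algorithm~1 costs $O(dKNR^2\log R)$ and gives
\[
\PP[\iout]\ge(3R)^{-\lfloor(d-1)/b\rfloor}\,\PP[\iopt],
\qquad b=1+\lfloor\log_N(K/(3R))\rfloor.
\]
\end{corollary}

Higher degrees help already at small widths. The largest experiments
in~\cite{crno} have $d=100$, $N=1024$, $K=100$ and ranks at most $3$. For these
parameters, the factor guaranteed there is $1024^{-99}$. Taking $k=4$, we get
$D_4=22$ and $\tau_4^2<1.57$, so~\eqref{eq:acc} guarantees $1.57^{-99}$ at the same
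width.

We now choose the parameters for a prescribed $q$.

\begin{corollary}\label{cor:q}
For every $q>1$, there are $k$ and $K\le e^{O(\Phi)}$ with which Algorithm~1
achieves~\eqref{eq:goal} in $dNe^{O(\Phi)}$ operations. The implied constants are
absolute. If $\min(q,R)\to\infty$ and $\max(R/q,q/R)\to\infty$, then
$K\le e^{(1+o(1))\Phi}$. If $q\to\infty$ and $R/q\to\infty$, then the cost is at
most $dNe^{(1+o(1))\Phi}$.
\end{corollary}
\begin{proof}
Take $K=\lceil3D_k\tau_k^{2q}\rceil$. Then $N^b>K/(3D_k)\ge\tau_k^{2q}$,
so~\eqref{eq:acc} implies~\eqref{eq:goal}. Put $\eta=\ln(12D_k)$. From
$\arcosh\sqrt{3D_k}\le\eta/2$ and $\ln\cosh t\le\min(t,t^2/2)$, we obtain
\begin{equation}\label{eq:K}
\ln K\le\eta+q\min\Bigl\{\frac{\eta}{k},\ \frac{\eta^2}{4k^2}\Bigr\}.
\end{equation}
We also use $D_k\le\min\{(e(1+R/k))^k,\ (e(1+k/R))^R\}$.

Suppose that $\lambda=R/q\ge3$, and take $k=\lceil q/\ln\lambda\rceil$. Then
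$\eta/k\le\ln(12e(1+\lambda\ln\lambda))$, and
\[
\ln K\le\Bigl(q+1+\frac{q}{\ln\lambda}\Bigr)\ln\bigl(12e(1+\lambda\ln\lambda)\bigr).
\]
The right side is $O(\Phi)$. If $q,\lambda\to\infty$, it is $(1+o(1))\Phi$, and
moreover $\eta=o(\Phi)$.

Suppose that $\mu=q/R\ge3$, and take $k=\lceil R\sqrt\mu\ln\mu\rceil$. Then
$\eta\le R(\frac12\ln\mu+\ln\ln\mu+O(1))$ and $q\eta^2/k^2=O(R)$. So~\eqref{eq:K}
gives
\[
\ln K\le R\bigl(\tfrac12\ln\mu+\ln\ln\mu+O(1)\bigr).
\]
The right side is $O(\Phi)$, and it is $(1+o(1))\Phi$ if $R,\mu\to\infty$.

In the remaining range $R/3<q<3R$, the choice $k=R$ gives $\ln K=O(R)=O(\Phi)$. The
cost estimates follow from Theorem~\ref{th:cost}, since $D_k\le\min(K,e^\eta)$.
\end{proof}

\section*{OPTIMALITY OF THE ALGORITHM}

The widths in Corollary~\ref{cor:q} are the right ones, including the leading
constant in the exponent.

\begin{theorem}\label{th:width}
Fix $N\ge2$. For all $R\ge2$ and $q>1$, we have $K^*\ge R$ and
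$\ln K^*=\Theta(\Phi)$. Moreover,
\[
\ln K^*=(1+o(1))\,\Phi(R,q)\qquad\text{as}\quad\max(R/q,\,q/R)\to\infty.
\]
In particular, $K^*=R^{q+o(1)}$ for every fixed real $q>1$.
\end{theorem}

Thus the rate in~\eqref{eq:old} cannot be improved by any rule of width less than
$R$, and each further power of $R$ in the width adds one to $q$. The lower bound
comes from an adversary who spreads the beam over many well separated orthonormal
frames and then favors directions that the rule has discarded. The cores have to
satisfy~\eqref{eq:orth} exactly, so that the rule does see the true marginals of
$\PP$. The proof is given in the Appendix.

An algorithm that examines later cores before pruning is not a beam rule. To cover
all algorithms, we use the Exponential Time Hypothesis (ETH). By the sparsification
lemma~\cite{ipz}, it implies that for some $\delta_0>0$ no deterministic algorithm
decides the satisfiability of 3-CNF formulas with $m$ clauses in time
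$O(2^{\delta_0m})$. Our lower bound holds separately along each family of
parameters $(R_t,q_t)$.

\begin{theorem}\label{th:eth}
Assume ETH. There is $c>0$ such that for every $\kappa\ge1$ there is $q_0>1$ with
the following property. Fix $N\ge2$. Let $R_t\ge2$ be integers computable in time
polynomial in $t$, and let $q_t\ge q_0$ satisfy $t\le\Phi(R_t,q_t)\le2t$ for all
large $t$. Consider inputs consisting of $t$ and rational TT-cores with mode size
$N$, ranks at most $R_t$ and total bit length $L$. No deterministic algorithm
achieves~\eqref{eq:goal} with $q=q_t$ on all these inputs in time
\[
O\bigl(e^{c\,\Phi(R_t,q_t)}L^{\kappa}\bigr).
\]
\end{theorem}

The theorem covers constant rank, large constant $q$, and the intermediate regimes.
In each of them it matches the time $e^{O(\Phi)}L^{O(1)}$ of Algorithm~1. The proof
is also in the Appendix.

\section*{RELATED WORK}

The closest work is~\cite{crno}, whose beam structure we keep. Maximum volume
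selection is used for tensor optimization in TTOpt~\cite{ttopt}, for which we know
of no worst-case estimate like~\eqref{eq:acc}. Wu and He~\cite{wuhe} optimize
matrix products exactly by propagating all extreme points of the reachable set.
Finding an extreme entry is NP-hard already at rank two~\cite{skk}, and hardness of
approximation is known for the related consensus string problem~\cite{lp}. These
results do not give the joint dependence on rank and accuracy.

The strongest earlier guarantees that we know come from entrywise powers.
Grasedyck, Juschka and L\"obbert~\cite{gjl} analyze the power iteration of Espig by
comparing $\ell_{2q}$ and $\ell_\infty$ norms, and Blondel and Nesterov~\cite{bn}
use Kronecker powers for the joint spectral radius. For integer $q$,
applying~\eqref{eq:old} to the untruncated tensor $\Y^{\odot q}$, in the spirit of
a suggestion in~\cite{crno}, yields~\eqref{eq:goal}. With symmetric powers, this
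already takes time $dNe^{O(\Phi)}$, so we do not claim that order of magnitude as
new. That method is not a beam rule on the given cores. Its marginals are forms of
degree $2q$ in $R$ variables, which have $e^{(2+o(1))\Phi}$ coefficients when
$1\ll q\ll R$. Corollary~\ref{cor:q} halves this exponent. Moreover, for a fixed
power the loss bound $N^{d/q}$ grows with $N$, whereas the loss in~\eqref{eq:acc}
stays bounded.

Our tools are classical. The Chebyshev lifting is Barvinok's~\cite{barvinok}. The
exchange step is a form of rectangular maxvol~\cite{mo}, and its analysis with $3D$
rows is that of volumetric spanners~\cite{bmv}. Spreading a dimension-dependent
loss over a long product is standard for the joint spectral radius~\cite{bn}. Two
boundary cases of Theorem~\ref{th:width} use $\varepsilon$-kernels~\cite{ahv} and
$\ell_p$ row sampling~\cite{blm,cp}. The reduction borrows the combination of codes
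with expander walks from~\cite{nn}, and divisibility tests by rotations
from~\cite{af}. To our knowledge, the estimate~\eqref{eq:acc}, the lower bounds and
the resulting asymptotics of $K^*$ are new.

\section*{DISCUSSION}

Three questions remain open. When $q$ is proportional to $R$, we determine
$\ln K^*$ only up to a constant factor. Our adversary reacts to the choices of the
rule, so Theorem~\ref{th:width} does not cover randomized rules. Finally,
Theorem~\ref{th:eth} does not identify the best constant in front of $\Phi$ for
unrestricted algorithms.

All our estimates concern the worst case in exact arithmetic, and we report no
experiments. Ranking by norms performed very well in the tests of~\cite{crno}. One
can run both rules and return the better entry, which keeps that performance and
adds the guarantee~\eqref{eq:acc}.

\section*{CONCLUSION}

Pruning by directions, and doing so rarely, lets the beam width divide the exponent
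in the error estimate for TT-tensor maximization. The cost stays linear in $d$ and
$N$. Dividing the exponent by $q$ takes width $e^{\Theta(\Phi(R,q))}$, with the
sharp constant when $q$ and $R$ have different orders. Under ETH, the time required
by any algorithm has an exponent of the same order.

\section*{APPENDIX}

\subsection*{Basic properties of subset selection}

\begin{lemma}[cf.~\cite{bmv,mo}]\label{lem:vol}
Let $D\ge2$ and $a_1,\dots,a_m\in\RR^D$. In $O(mD^2\log D)$ operations one can find
$S\subseteq[m]$ with $1\le|S|\le3D$ such that
$\langle a_i,y\rangle^2\le\sum_{s\in S}\langle a_s,y\rangle^2$ for all $i$ and $y$.
\end{lemma}
\begin{proof}
We may assume that $m>3D$ and that some $a_i$ is nonzero. Run the Gram--Schmidt
process, always pivoting on a vector with the largest residual. It gives an
orthonormal basis $u_1,\dots,u_r$ of the span and residual norms $\rho_t>0$ of the
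pivots, with $|\langle a_i,u_t\rangle|\le\rho_t$ for all $i,t$. We write the $a_i$
as columns in this basis.

Start with a set $S$ of size $3D$ that contains the pivots, and put
$H=\sum_{s\in S}a_sa_s^T$. Initially, $\det H\ge\prod_t\rho_t^2$. For any set of
size $3D$, Hadamard's inequality gives $\det H\le(3D)^r\prod_t\rho_t^2$.

While some $i\notin S$ has $a_i^TH^{-1}a_i>1$, make the following exchange. First
insert $i$, which more than doubles $\det H$. For the new $H$, the $3D+1$ numbers
$a_s^TH^{-1}a_s$ sum to $r\le D$, so one of them is less than $1/3$. Then remove
the corresponding index, which multiplies $\det H$ by more than $2/3$.

Each exchange gains a factor of at least $4/3$, so there are $O(D\log D)$
exchanges. After an initial cost $O(mD^2)$, the matrix $H^{-1}$ and all numbers
$a_i^TH^{-1}a_i$ are updated in $O(mD)$ operations per exchange by the
Sherman--Morrison formula. At the end, for $i\notin S$, the Cauchy--Schwarz
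inequality gives
$\langle a_i,y\rangle^2\le(a_i^TH^{-1}a_i)\,y^THy\le y^THy$. For $i\in S$ the claim
is trivial.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Let $a_i\in\RR^{D_k}$ list the monomials of degrees $k,k-2,\dots$ in the
coordinates of $v_i$, and take $S$ from Lemma~\ref{lem:vol}. The Chebyshev
polynomial $T_k$ contains only these degrees. Hence for each $x$ there is $y$ with
$T_k(\langle v_i,x\rangle)=\langle a_i,y\rangle$ for all $i$.

Suppose that $|\langle v_s,x\rangle|\le1$ for all $s\in S$. Since $|T_k|\le1$ on
$[-1,1]$, we get $T_k(\langle v_i,x\rangle)^2\le3D_k=T_k(\tau_k)^2$. The function
$|T_k|$ is even and strictly increasing on $[1,\infty)$, so
$|\langle v_i,x\rangle|\le\tau_k$. Rescaling $x$ gives the lemma.
\end{proof}

We quote two further results without proof.

\begin{lemma}[\cite{ahv}]\label{lem:kernel}
For every $R\ge2$ there is $C_R$ with the following property. For
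$0<\varepsilon<1$, every finite set $V\subset\RR^R$ has a subset of at most
$C_R\,\varepsilon^{-(R-1)/2}$ points whose width in each direction is at least
$1-\varepsilon$ times that of $V$. Here the width of $V$ in direction $x$ is
$\max_{v\in V}\langle v,x\rangle-\min_{v\in V}\langle v,x\rangle$.
\end{lemma}

\begin{lemma}[\cite{blm}; see {\cite[Section~7]{cp}}]\label{lem:blm}
For $p>2$ and $0<\varepsilon<1$, there is $C_{p,\varepsilon}$ with the following
property. For any $a_1,\dots,a_m\in\RR^n$, $n\ge2$, there are $\xi_i\ge0$, of which
at most $C_{p,\varepsilon}\,n^{p/2}\ln n$ are nonzero, such that for all $y$
\[
(1-\varepsilon)\sum_i|\langle a_i,y\rangle|^p\le\sum_i\xi_i|\langle a_i,y\rangle|^p
\le(1+\varepsilon)\sum_i|\langle a_i,y\rangle|^p.
\]
\end{lemma}

\subsection*{Proof of Theorem~\ref{th:width}}

\paragraph{Upper bounds.}
Corollary~\ref{cor:q} gives $\ln K^*=O(\Phi)$. It also gives the asymptotic upper
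bound when $\min(q,R)\to\infty$. After passing to subsequences, two cases remain.

In the first case, $R$ is constant and $q\to\infty$. At each step, apply
Lemma~\ref{lem:kernel} to $\{\pm v(s):s\in X_j\}$ with
$1-\varepsilon=2^{-1/(2q)}$, and keep one prefix for each chosen point. The maximum
modulus of every linear functional is preserved up to the factor $1-\varepsilon$.
As in Theorem~\ref{th:acc}, the loss in $\PP$ is at most $2^{d/q}\le N^{d/q}$.
Hence $K^*=O(q^{(R-1)/2})$, as required.

In the second case, $q\to q_\infty<\infty$ and $R\to\infty$. Fix $q'$ and $p$ with
$2q_\infty<2q'<p$, and choose $\varepsilon$ so that
$\rho=(1-\varepsilon)/(1+\varepsilon)$ equals $2^{1-p/(2q')}$. We maintain
probability weights $\nu_s$ on the beam. At step $j$, give each child of $s$ the
weight $\nu_s/N_j$. Apply Lemma~\ref{lem:blm} to the vectors
$\nu_s^{1/p}(v(s),1)\in\RR^{R+1}$, $s\in X_j$, and keep the prefixes with
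$\xi_s>0$. The last coordinate shows that
$\sum_s\xi_s\nu_s\in[1-\varepsilon,1+\varepsilon]$. Normalize the numbers
$\xi_s\nu_s$ to get the new weights.

With $x_j$ from~\eqref{eq:suffix}, the quantity
$\sum_{s\in S_j}\nu_s|v(s)x_j|^p$ is at least $\rho/N$ times its previous value.
The best element of $S_d$ therefore satisfies
\[
\PP[\iout]\ge(\rho/N)^{2d/p}\,\PP[\iopt]\ge N^{-d/q'}\,\PP[\iopt].
\]
Eventually $q<q'$, so $K^*=O(R^{p/2}\ln R)$. This suffices, because $p$ can be
arbitrarily close to $2q_\infty$ and $\Phi\sim q_\infty\ln R$.

\paragraph{Blocks for the lower bounds.}
Fix a beam rule of width $K$ that achieves~\eqref{eq:goal}. The rule is
deterministic and does not see future cores, so we may choose each core after
observing the current beam. The value of $d$ and the shapes of the cores will be
fixed in advance. All modes have size $N$.

Let $e_1,\dots,e_R$ be the coordinate row vectors. Put $a=\lceil\log_NR\rceil$, and
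fix distinct words $\omega(1),\dots,\omega(R)\in[N]^a$. We use five blocks of cores.
\begin{itemize}
\item \emph{Copying.} This is one core. Its second slice is $N^{-1/2}$ times a
permutation matrix, and its other slices are $N^{-1/2}I$.
\item \emph{Opening.} Take $G_1[n]=e_1$ for all $n$, followed by $R-1$ copying
cores with the cyclic shift. Every prefix then has a vector $\alpha e_i$ with the
same $\alpha>0$, and every $i\in[R]$ occurs.
\item \emph{Spreading.} Take $m$ cores with slices $N^{-1/2}O_{t,n}$, where the
$O_{t,n}$ are orthogonal $R\times R$ matrices. With $M=N^m$, a word $w\in[N]^m$
acts as $M^{-1/2}U_w$, where $U_w=O_{1,w_1}\cdots O_{m,w_m}$.
\item \emph{Reading} in an orthonormal basis $u_1,\dots,u_R$. Let $B$ have rows
$u_i$, and let $\Pi_t[n]$ be the diagonal projection onto the coordinates $i$ with
$\omega(i)_t=n$. Take $a$ cores with slices
$B^T\Pi_1[n],\Pi_2[n],\dots,\Pi_a[n]$. The word $\omega(i)$ maps $v$ to
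$\langle v,u_i\rangle e_i$, and all other words map $v$ to zero.
\item \emph{Closing.} This block has $a$ cores. After $t$ of them, the coordinates
are indexed by the distinct suffixes of length $a-t$ of the words $\omega(i)$; for
$t=0$, we identify $i$ with $\omega(i)$. Slice $n$ sends the coordinate vector of a
suffix $(n,z)$ to that of $z$, and it kills the suffixes that do not begin with
$n$. The final rank is $1$. The vector $\gamma e_i$ becomes the number $\gamma$
along $\omega(i)$, and zero along all other words.
\end{itemize}
All ranks are at most $R$. For every core except $G_1$, the matrices $G[n]G[n]^T$
either all equal $I/N$ or are complementary orthogonal projections.
So~\eqref{eq:orth} holds.

\paragraph{The bound $K\ge R$.}
If $K<R$, then after the opening the beam misses some direction $e_i$. Append
$\ell$ cores with diagonal slices. Their $i$-th diagonal entry is $1$ for $n=1$ and
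$0$ for $n\ne1$, and their other diagonal entries are $N^{-1/2}$. These cores
satisfy~\eqref{eq:orth}. After closing, we have
$\PP[\iout]\le N^{-\ell}\PP[\iopt]$ with $d=R+\ell+a$. Since $q>1$, this
contradicts~\eqref{eq:goal} for large $\ell$.

\paragraph{The main inequality.}
We show that for every $0<\theta<1$ and every integer $0\le r\le R/2$,
\begin{equation}\label{eq:lower}
K\ge\frac{r+1}{2N^3R}\,\min\Bigl\{\theta^{-2q},\ \frac{1}{R\sigma}\Bigr\},
\qquad\text{where }\ \sigma=(1-\theta^2)^{(R-r-1)/2}.
\end{equation}
Let $M=N^m$ be the least power of $N$ with $(r+1)M>2K$. As $K\ge R\ge r+1$, we have
$m\ge1$ and $M\le2KN/(r+1)$. If $2MR^2\sigma>1$, then~\eqref{eq:lower} follows at
once. We therefore assume that $2MR^2\sigma\le1$.

For a uniformly distributed unit vector $z\in\RR^n$,
\begin{equation}\label{eq:cap}
\Pr(|z_1|>\theta)\le(1-\theta^2)^{(n-1)/2}.
\end{equation}
Indeed, for $n\ge2$ the variable $z_1^2$ has the distribution
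$\mathrm{Beta}(\frac12,\frac{n-1}2)$. It is stochastically dominated by
$\mathrm{Beta}(1,\frac{n-1}2)$, whose tail at $\theta^2$ is the right side. The
case $n=1$ is trivial.

Call a word $w$ \emph{isolated} if, for every $w'\ne w$, all entries of
$U_wU_{w'}^T$ have modulus at most $\theta$. Choose the matrices $O_{t,n}$
independently from the Haar measure. If $w_t\ne w'_t$, then $O_{t,w_t}$ occurs
exactly once in $U_wU_{w'}^T$, so this product is Haar distributed.
By~\eqref{eq:cap}, a given word fails to be isolated with probability at most
$MR^2\sigma\le1/2$. Fix the matrices so that at least $M/2$ words are isolated.

After the opening, we play $\ell$ rounds. Between rounds, we maintain the following
properties for some numbers $\alpha,\beta>0$:
\begin{enumerate}
\item[(i)] every vector in the beam is a multiple of a coordinate vector and has
norm at most $\beta$;
\item[(ii)] there is a set $A\subseteq[R]$ with $|A|\ge\max(2r,1)$ such that, for
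each $i\in A$, some prefix (not necessarily in the beam) has the vector
$\alpha e_i$.
\end{enumerate}
After the opening, they hold with $\beta=\alpha$.

A round begins with the spreading block. Each element of the new beam extends an
element of the old beam by a word $w'$. Its vector is a multiple of a row of
$U_{w'}$ and has norm at most $\beta M^{-1/2}$. Since $K<(r+1)M/2$, some isolated
word $w$ is used by at most $r$ elements of the beam. We next choose a set
$A'\subseteq A$ and an orthonormal basis $u_1,\dots,u_R$ such that
\begin{equation}\label{eq:basis}
u_i=e_iU_w\ \text{ for } i\in A',\qquad
|\langle v,u_i\rangle|\le\theta\|v\|\ \text{ for all } i\in[R]
\text{ and all beam vectors } v.
\end{equation}

If $r=0$, take $A'=A$ and $u_i=e_iU_w$ for all $i$. No element of the beam uses
$w$, so~\eqref{eq:basis} follows from isolation.

If $r\ge1$, the beam elements that use $w$ occupy at most $r$ rows of $U_w$. Choose
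$A'\subseteq A$ of size $r$ avoiding these rows, and put $u_i=e_iU_w$ for
$i\in A'$. For these $i$, the inequality in~\eqref{eq:basis} holds by orthogonality
if $v$ uses $w$, and by isolation otherwise. Complete the basis by a uniformly
random orthonormal basis of the orthogonal complement, which has dimension $R-r$.
Apply~\eqref{eq:cap} to the projections of the beam vectors onto this complement.
The probability that some remaining inequality fails is at most
$KR\sigma<MR^2\sigma/2<1$. So a suitable basis exists.

Append the reading block for this basis. The beam vectors become multiples of
coordinate vectors, of norm at most $\theta\beta M^{-1/2}$. For $i\in A'$, the
prefix from (ii), extended by $w$ and $\omega(i)$, has the vector
$\alpha M^{-1/2}e_i$. End the round with a copying core. For $r\ge1$, its
permutation sends $A'$ to a disjoint set, which is possible because $2r\le R$. For
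$r=0$, it is the identity. Now (i) and (ii) hold again, and the ratio
$\beta/\alpha$ has been multiplied by $\theta$.

After $\ell$ rounds, append the closing block. We obtain a nonzero tensor with
\[
d=R+a+\ell(m+a+1),\qquad \PP[\iout]\le\theta^{2\ell}\,\PP[\iopt].
\]
Comparing with~\eqref{eq:goal} and letting $\ell\to\infty$, we find
\[
\theta^{-2q}\le N^{m+a+1}\le MN^2R\le\frac{2KN^3R}{r+1}.
\]
This proves~\eqref{eq:lower}.

\paragraph{Choice of the parameters.}
Let $\lambda=R/q\ge200$. Take $r=\lfloor R/2\rfloor$ and
$\theta^2=24\ln\lambda/\lambda<1$. Then $R-r-1\ge R/4$, so
$1/\sigma\ge e^{\theta^2R/8}=\lambda^{3q}$. Also $R=\lambda q\le\lambda^{2q}$.
Hence $1/(R\sigma)\ge\lambda^q\ge\theta^{-2q}$, and~\eqref{eq:lower} gives
\begin{equation}\label{eq:low1}
K^*\ge\frac1{4N^3}\Bigl(\frac{\lambda}{24\ln\lambda}\Bigr)^{q}.
\end{equation}
Let $\mu=q/R\ge3$. Take $r=0$ and $1-\theta^2=\ln\mu/\mu$. Then
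$\theta^{-2q}\ge e^{q\ln\mu/\mu}=\mu^R$, and~\eqref{eq:lower} gives
\begin{equation}\label{eq:low2}
K^*\ge\frac1{2N^3R^2}\Bigl(\frac{\mu}{\ln\mu}\Bigr)^{(R-1)/2}.
\end{equation}
These bounds give $\ln K^*\ge(1-o(1))\Phi$ as $\lambda\to\infty$ or $\mu\to\infty$.

They also give $\ln K^*=\Omega(\Phi)$ throughout their ranges, because
$K^*\ge R\ge2$ implies $\ln(4N^3R^2)=O(\ln K^*)$. In the remaining range
$R/200<q<3R$, we have $\Phi=O(R)$. If $R>200$, monotonicity and~\eqref{eq:low1} at
$q=R/200$ give $\ln K^*=\Omega(R)$. If $R\le200$, the bound $K^*\ge2$ is
enough.\qed

\subsection*{Proof of Theorem~\ref{th:eth}}

We use two standard facts.

First, there are constants $C_1\ge1$ and $0<\delta<1$ with the following
property~\cite{justesen}. For every $h\ge1$, one can construct in polynomial time a
zero-one matrix $E$ of size $h'\times h$, with $h'\le C_1h$, such that $Ez$ has at
least $\delta h'$ odd entries whenever $z\in\mathbb Z^h$ has an odd entry.

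Second, for every $\zeta>0$ there are regular multigraphs of a constant degree
$\Delta$, on any square number of vertices, whose nontrivial normalized eigenvalues
have modulus at most $\zeta$. They are powers of the Margulis graphs and can be
built in polynomial time. A random walk with $t$ steps from a uniform vertex stays
inside a given set of density $\beta$ with probability at most
$(\beta+\zeta)^t$~\cite[Sections~3 and~8]{hlw}.

\begin{lemma}\label{lem:red}
There is an absolute constant $C$ with the following property. Let $\varphi$ be a
3-CNF formula with $m$ clauses, let $2\le N\le e^m$, and let $\Phi(R,q)\ge Cm$. In
time $(mNR)^{O(1)}$, and without using $q$, one can build rational TT-cores with
mode size $N$, ranks at most $R$ and $d\le5m$, whose multi-indices encode
assignments. If $\varphi$ is satisfiable, then every multi-index
satisfying~\eqref{eq:goal} encodes a satisfying assignment.
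\end{lemma}
\begin{proof}
\emph{Linear tests.} For each clause, with literals $l_1,l_2,l_3\in\{0,1\}$,
introduce two new bits $o_1,o_2$ and the residual
\[
l_1+l_2+l_3+o_1+o_2-3\in\{-3,\dots,2\}.
\]
The residual can be made zero exactly when the clause is satisfied. It is zero
exactly when it is divisible by $4$. After adding dummy variables, the residuals
are $m$ integer affine functions of $x\in\{0,1\}^{5m}$. Call $x$ a \emph{solution}
if they all vanish.

For a parameter $1\le h\le m$, put $g=\lceil m/h\rceil$ and $Q=4^g$. Split the
residuals into $h$ groups of size $g$, padding with zeros. Replace each group
$z_0,\dots,z_{g-1}$ by $\sum_i4^iz_i$. This gives an affine map
$Z(x)\in\mathbb Z^h$, and we put $W(x)=EZ(x)$. Both vanish on solutions.

If $x$ is not a solution, the first nonzero residual in some group shows that
$Z(x)\not\equiv0\pmod Q$. Write $Z(x)=2^iZ'$, where $Z'$ is an integer vector with
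an odd entry. Then $2^i<Q$, so at least $\delta h'$ of the numbers $W_j(x)$ are not
divisible by $Q$.

\emph{The required gap.} We will build a TT-tensor $F$ on $\{0,1\}^{5m}$, with
ranks at most $R$, such that $F^2$ is positive on solutions and is at least
$e^\Gamma$ times larger on every solution than on every nonsolution, where
\begin{equation}\label{eq:gap}
q\Gamma>8m.
\end{equation}
This is enough. Merge each $\lfloor\log_2N\rfloor$ consecutive bits into one mode,
and map $[N]$ onto their possible values. The ranks do not grow, and
$d\ln N\le10m\ln2+\ln N\le8m$. Thus $N^{d/q}<e^\Gamma$. If a solution exists, then
only solutions can satisfy~\eqref{eq:goal}.

Let $\Delta$ be the degree corresponding to $\zeta=\delta/8$, and put
$C_2=64C_1\Delta$.

\emph{Large ranks: $R\ge C_2m$.} Take $h=m$, so that $Q=4$. The indicator $f_j(x)$
of the event $W_j(x)\equiv0\pmod4$ has a TT-representation of rank $4$ with
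zero-one cores, which track the running residue. Add tests identically equal to $1$
until the number of tests is a square, which is at most $4h'$. A nonsolution fails
at least a fraction $\delta/4$ of the tests.

Place the tests on the vertices of the graph, and put
$t=\lfloor\log_{C_2}(R/m)\rfloor\ge1$. Let $F$ be the average of the products
$f_{j_0}\cdots f_{j_t}$ over all walks with $t$ steps. Ranks multiply under
entrywise products and add under sums, so $F$ has ranks at most
$4h'\Delta^t4^{t+1}\le C_2^tm\le R$. We have $F=1$ on solutions and
$0\le F\le(1-\delta/8)^t$ elsewhere. Hence we can take
$\Gamma=\delta t/4\ge c_1\ln(1+R/m)$, with an absolute constant $c_1>0$.

By~\eqref{eq:phi}, $\Phi\le q\ln(1+R/q)+q$. Using $1+R/q\le(1+R/m)(1+m/q)$ and
$\ln(1+R/m)\ge1$, we get
\[
Cm\le\Phi\le2q\ln(1+R/m)+m.
\]
Thus $q\Gamma\ge c_1(C-1)m/2$, which gives~\eqref{eq:gap} when $C$ is large.

\emph{Small ranks: $R<C_2m$.} Put $y=m/R>1/C_2$. The cosine of an affine function
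of $x$ has TT-ranks at most $2$, with plane rotations as interior slices. If
$R\ge3C_1$, take
\[
h=\min\bigl(m,\lfloor R/(3C_1)\rfloor\bigr),\qquad
F(x)=\frac1{h'}\sum_{j=1}^{h'}\cos^2\frac{\pi W_j(x)}{Q}.
\]
By the double angle formula, the ranks are at most $3h'\le R$. If $R<3C_1$, take
$h=1$ and $F(x)=\cos(\pi Z(x)/Q)$, which has ranks at most $2$. In both cases
$g=O(y)$. Also $F=1$ on solutions, while on nonsolutions
\[
F^2\le1-\delta\sin^2(\pi/Q)\le1-4\delta/Q^2.
\]

The interior slices are orthogonal, the two end slices have norms at most
$\sqrt R=O(\sqrt m)$, and $Q\le4^m$. By telescoping the matrix product, rounding
the slices to $O(m)$ binary places changes $F^2$ by at most $\delta/Q^2$. The
rounded cores can be computed in polynomial time. For them we can take
$\Gamma=2\delta/Q^2\ge e^{-C_3y}$, with an absolute constant $C_3$.

By~\eqref{eq:phi}, $\Phi\le R+R\ln(1+q/R)$. Hence $\ln(1+q/R)\ge Cy-1\ge C'y$,
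where $C'=C-C_2$. Since $e^u-1\ge ue^{u/2}$ for $u\ge0$,
\[
q\ge R\,(e^{C'y}-1)\ge C'm\,e^{C'y/2}.
\]
This gives~\eqref{eq:gap} as soon as $C'\ge\max(9,2C_3)$.
\end{proof}

Suppose now that an algorithm as in Theorem~\ref{th:eth} exists. Given a formula
with $m$ clauses, where $m$ is large, put $t=\lceil Cm\rceil$. Apply
Lemma~\ref{lem:red} with $(R,q)=(R_t,q_t)$, run the algorithm, and check the
assignment encoded by its output. This decides satisfiability.

It remains to bound the time. The function $q\mapsto q\ln(1+R/q)$ is increasing. So
if $q_t\le R_t$, then $2t\ge q_0\ln(1+R_t/q_0)$, which gives
$R_t\le q_0e^{2t/q_0}$. If $q_t>R_t$, then~\eqref{eq:phi} gives $R_t=O(t)$. The
construction time and the length $L$ are at most $(mNR_t)^{C_4}$ for an absolute
constant $C_4$. The total time is therefore at most
\[
\exp\bigl(2ct+2C_4\kappa t/q_0+O(\log t)\bigr).
\]
Take $c=\delta_0/(8C)$ and $q_0\ge\max(2,C_4\kappa/c)$. The time is then
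$e^{\delta_0m/2+o(m)}=O(2^{\delta_0m})$, which contradicts ETH.\qed

\end{document}
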